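# A Short Proof of the Worst Likely Assignment Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a one-paragraph proof of the transductive error bound of Bax and Callejas. The proof selects a single sequence on which the bound fails and applies three inequalities to it. It needs no sorting, quantile, tie breaking, density, conditioning on the unordered data, or lemma about ranks. Its ingredients are classical, and the gain over earlier proofs lies in the steps it removes.

**Keywords:** error bound, transduction, permutation test, exchangeability

## 1. Introduction

A transductive error bound uses labeled training examples and unlabeled working examples to limit a classifier's error on the working examples. Bax and Callejas (2008) obtain such a bound by trying every assignment of the missing labels. An assignment is kept if a random reordering of the completed data has probability more than $\delta$ of producing at least as much error as the given order. Their main result, Theorem 3.1, says that the largest error among the kept assignments is a valid bound with probability at least $1-\delta$.

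The usual proof shows that the true assignment passes a permutation test. It averages over reorderings of the data, ranks each reordering against all the others, and uses the fact that at most a fraction $\delta$ of them can be rejected. The error takes few values, so this fact must be established in the presence of ties.

The proof here works directly with the sequences on which the bound fails. Averaging supplies a sequence with many failing reorderings. Among these, take one with least error. Every failing reordering counts in its favor in the test, so if there were too many, it would pass the test and would not be a failure. The test is examined on this one sequence only.

Both ideas have a history. Averaging over a group to validate a test appears in Hoeffding (1952); see also Lehmann and Romano (2005) and Hemerik and Goeman (2018). Choosing the least rejected value is a folklore way to prove rank inequalities such as that of Harrison (2012). The closest earlier argument is that of Ramdas et al. (2023, Section 2.3), who combine Harrison's inequality with averaging. Bax (2015) proves a variant of the error bound using random tie breaking. The set of kept assignments is a form of conformal prediction set (Vovk et al., 2005; Vovk, 2013), and Tibshirani et al. (2026) give a recent account of the link between such sets and permutation tests. The contribution here is only to merge the two ideas into one direct argument.

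Section 2 fixes notation. Section 3 proves the bound and compares the proof with earlier ones. Section 4, which the main theorem does not need, treats the other filters of Bax and Callejas. Section 5 discusses the extent of the simplification.

## 2. Concepts and Notation

A *sequence* $c=(x_1,y_1),\dots,(x_{t+w},y_{t+w})$ consists of $t$ training examples followed by $w$ working examples, with labels in $\{0,1\}$. A fixed procedure builds a classifier $g_c$ from the training examples and the working inputs. The *error* of $c$ is

$$E_c=\frac1w\,\bigl|\{i>t : g_c(x_i)\ne y_i\}\bigr|.$$

As usual, we take $E_c$ to be measurable in $c$. For an *assignment* $a\in\{0,1\}^w$, let $c(a)$ be $c$ with its working labels replaced by $a$.

For a permutation $\sigma$ of the positions, let $\sigma c$ be the corresponding *reordering* of $c$. Products are written so that $(\sigma\tau)c=\sigma(\tau c)$. The symbol $P_\sigma$ denotes probability over a uniformly random permutation, with everything else fixed.

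The data form a random sequence $C$ of i.i.d. examples, whose working labels $a^*$ are hidden. We use two facts about shuffling.

* **(A)** For each permutation $\sigma$, the sequence $\sigma C$ has the same distribution as $C$, because the examples are i.i.d.
* **(B)** For uniform $\sigma$, the distribution of $\sigma c$ is unchanged if $c$ is replaced by a reordering $\tau c$, because $\sigma\mapsto\sigma\tau$ is a bijection.

A random sequence with property (A) is called *exchangeable*.

## 3. Error Bound and Proof

Section 3.1 states and proves the theorem. Section 3.2 lists the steps that the proof avoids.

### 3.1 Bound

Fix $0\le\delta<1$. The *likely set* and the *bound* for a sequence $c$ are

$$L(c)=\bigl\{a\in\{0,1\}^w : P_\sigma[E_{\sigma c(a)}\ge E_{c(a)}]>\delta\bigr\},
\qquad
B(c)=\max_{a\in L(c)}E_{c(a)},$$

where $\sigma c(a)$ means that labels are assigned first and the result is then reordered. The likely set is never empty, since it contains the classifier's own predictions, which have error zero.

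**Theorem 3.1** (Bax and Callejas, 2008)

$$P[E_C\le B(C)]\ge 1-\delta.$$

In their notation, $E(a,\sigma)=E_{\sigma C(a)}$, and the event above is $E(a^*,Id)\le\max_{a\in L}E(a,Id)$.

**Proof of Theorem 3.1**

Let $F=\{c: E_c>B(c)\}$ be the set of failures, and let $\varepsilon=P[C\in F]$. We may assume $\varepsilon>0$. By (A), the mean of $P_\sigma[\sigma C\in F]$ is $\varepsilon$, so some sequence $c$ has $P_\sigma[\sigma c\in F]\ge\varepsilon$. Among the reorderings of $c$ that lie in $F$, take one with least error and rename it $c$. By (B), this leaves $P_\sigma[\sigma c\in F]$ unchanged. Then

$$\varepsilon\;\le\;P_\sigma[\sigma c\in F]\;\le\;P_\sigma[E_{\sigma c}\ge E_c]\;\le\;\delta. \tag{1}$$

The middle inequality holds because no reordering of $c$ in $F$ has less error than $c$. The last holds because otherwise the working labels of $c$ would lie in $L(c)$, giving $E_c\le B(c)$, whereas $c\in F$. ∎

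### 3.2 Comparison to Earlier Proofs

Each argument in Table 1 uses the symmetry of the data, as ours does, and yields the bound by showing that $a^*$ is likely with probability at least $1-\delta$. The table records the further steps each needs to reach Theorem 3.1. Write $N=(t+w)!$. The *rank inequality* says that, for all real $e_1,\dots,e_N$,

$$\Bigl|\bigl\{i : |\{j:e_j\ge e_i\}|\le\delta N\bigr\}\Bigr|\le\delta N.$$

| Argument | Further steps |
|---|---|
| Bax and Callejas (2008) | Integrate the indicator of rejection against a density, sum over a second permutation, and apply the rank inequality, which is taken as evident. |
| Hemerik and Goeman (2018, Theorem 1, second proof), after Hoeffding (1952) | Sort the $N$ errors. Show that the value in place $\lceil(1-\delta)N\rceil$ is invariant, and count the errors above it. Check that $a^*\notin L(C)$ puts $E_C$ above it. |
| Hemerik and Goeman (2018, Theorem 1, first proof) | Take the same steps, and identify the conditional distribution of $C$ given its set of reorderings. |
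| Bax (2015, Theorems 1 and 2) | Break ties at random and prove that the resulting rank is uniform. Check that the randomized likely set is contained in $L(C)$. |
| Ramdas et al. (2023, Theorem 1) | Express the test at every reordering, average the rejection indicators, and cite Harrison's weighted rank inequality. |

Table 1: Routes to Theorem 3.1

In Section 3.1, one choice of a minimum takes the place of these steps. Ties need no attention, since any minimizer will do. No rounding is needed, since $\delta$ is never converted to a rank. Some of the arguments in the table were designed for more general tests, so the comparison concerns only their use for this theorem.

## 4. Other Filters

Bax and Callejas call a rule for keeping assignments a *filter*. Section 4.1 treats filters that use a score other than the error. Section 4.2 treats sampling and random tie breaking.

### 4.1 Scoring Functions

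The same argument proves the classical validity theorem for permutation tests.

**Theorem 4.1**

Let $D$ be an exchangeable finite sequence, let $h$ be a measurable real function of such sequences, and let $F=\{d:P_\sigma[h(\sigma d)\ge h(d)]\le\delta\}$. Then $P[D\in F]\le\delta$.

**Proof of Theorem 4.1**

Suppose $\varepsilon=P[D\in F]>0$. Choose $d\in F$ as we chose $c$ above, minimizing $h$ instead of the error. Then

$$\varepsilon\le P_\sigma[\sigma d\in F]\le P_\sigma[h(\sigma d)\ge h(d)]\le\delta.\qquad∎$$

Take $D=C$. If the likely set is defined using $h$, it contains $a^*$ with probability at least $1-\delta$, so the largest error over it is a valid bound. This covers the virtual partition filters in Section 6.1 of Bax and Callejas (2008).

### 4.2 Sampled Filters and Random Tie Breaking

For these filters, training ignores the order within the training set and within the working set. Let $E(a,S)$ be the error when the examples of $C(a)$ in a size-$t$ set $S$ of positions are used for training and the rest are the working examples.

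Let $S_0=\{1,\dots,t\}$. Independently of $C$, draw $S_1,\dots,S_n$ uniformly, either with replacement from all size-$t$ sets or without replacement from those other than $S_0$. Let $L'$ contain the assignments $a$ for which $E(a,S_i)\ge E(a,S_0)$ holds for more than a fraction $\delta$ of the indices $i=0,\dots,n$.

**Theorem 4.2** (Bax and Callejas, 2008, Theorems 4.1.1 and 4.1.2)

Under either sampling method,

$$P\Bigl[E(a^*,S_0)\le\max_{a\in L'}E(a,S_0)\Bigr]\ge1-\delta.$$

**Proof of Theorem 4.2**

We first show that $D=(E(a^*,S_i))_{i=0}^n$ is exchangeable, using an extra random permutation as in Ramdas et al. (2023, Section 2.5). Let $\sigma_0=Id$, and let $\sigma_1,\dots,\sigma_n,\tau$ be uniform permutations, independent of each other and of $C$. For sampling without replacement, condition on $\sigma_0,\dots,\sigma_n$ selecting distinct sets of positions for training. Then $D$ is distributed as $(E_{\sigma_iC})_i$, and hence, by (A), as $(E_{\sigma_i\tau C})_i$.

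The map $(\tau,\sigma_1,\dots,\sigma_n)\mapsto(\sigma_0\tau,\dots,\sigma_n\tau)$ is a bijection. Also, $\sigma_i\tau$ and $\sigma_j\tau$ select the same set exactly when $\sigma_i$ and $\sigma_j$ do. So $(\sigma_i\tau)_i$ is uniform over all tuples of permutations, or over all tuples that select distinct sets. In both cases it is exchangeable and independent of $C$, so $D$ is exchangeable.

Apply Theorem 4.1 with $h(d_0,\dots,d_n)=d_0$. The event $D\in F$ is exactly the event $a^*\notin L'$, and outside that event the bound holds. ∎

For random tie breaking, add $u_i/w$ to entry $i$ of $D$, where the $u_i$ are fresh independent uniform draws from $[0,1)$. Errors are multiples of $1/w$, so this preserves strict inequalities and orders tied entries uniformly at random. The list remains exchangeable, so Theorem 4.1 again shows that $a^*$ is kept with probability at least $1-\delta$.

## 5. Discussion

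The worst likely assignment bound follows from Equation (1), applied to one failing sequence. The proof gives the full theorem and relies on no cited result. It needs only exchangeability, so it also covers a fixed data set in uniformly random order. It allows training to depend on the order of the examples. It also allows randomized training, by fixing an independent seed that is shared across assignments and reorderings.

The simplification is modest, because the best earlier proofs are already short. The claim is that this proof takes fewer steps to reach Theorem 3.1 than those in Table 1, once their supporting facts are proved. It does not rest on a new principle. An expert who inserted the folklore proof of the rank inequality into the argument of Ramdas et al., and then removed everything unnecessary, would arrive at much the same proof. We claim no advantage over such a folklore version.
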